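\documentclass{amsart}

\newtheorem{theorem}{Theorem}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\thb}{\overline{\theta}}

\begin{document}

\title[Synchronized phase-oscillators]
{A short proof of the stability criterion for synchronized
phase-oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For networks of identical phase-oscillators with a common coupling
function and a connection matrix with constant row sums, Katriel
showed that the stability of the synchronized oscillation is decided,
outside borderline cases, by one integral and the eigenvalues of the
matrix. We give a short self-contained proof. Two explicit
substitutions make the linear part constant, and one differential
inequality then gives both stability and instability.
\end{abstract}

\maketitle

\section{Introduction}

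A network of $n\geq 2$ identical phase-oscillators, each responding to
a weighted sum of pairwise signals, is described by
\begin{equation}
\label{sys}
\theta_i'=S\Big(\theta_i,\sum_{j=1}^n c_{ij}f(\theta_i,\theta_j)\Big),
\qquad 1\leq i\leq n.
\end{equation}
Here $C=(c_{ij})$ is a real matrix, the \emph{connection matrix}. The
function $f(\alpha,\beta)$ is $2\pi$-periodic in each variable, and
$S(\theta,y)$ is $2\pi$-periodic in $\theta$. A \textbf{synchronized
oscillation} is a solution whose components are all equal and advance
by $2\pi$ over every time interval of some fixed length $T>0$.

We make three assumptions throughout.

\noindent (A) The functions $S$, $f$ and the partial derivatives
$S_y$, $f_\beta$ are continuous.

\noindent (B) All rows of $C$ have the same sum $c$.

\noindent (C) The function $v(\theta)=S(\theta,cf(\theta,\theta))$ is
everywhere positive.

By (B), $\one=(1,\dots,1)$ is an eigenvector of $C$, and we list the
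eigenvalues, with multiplicity, as $\lambda_1=c,\lambda_2,\dots,\lambda_n$.
Put
\begin{equation}
\label{chi}
\chi=\int_0^{2\pi}S_y(\theta,cf(\theta,\theta))\,f_\beta(\theta,\theta)\,
\frac{d\theta}{v(\theta)}.
\end{equation}
The main theorem of Katriel \cite[Theorem 3]{katriel} says that the
synchronized oscillation is stable if the numbers
$\chi(\re\lambda_i-c)$, $2\leq i\leq n$, are all negative, and unstable
if one of them is positive.

The proof in \cite{katriel}, the only one of the full criterion known
to us, has five stages. It computes the Jacobian of (\ref{sys}), solves
the variational equation for diagonalizable $C$, cancels the
derivatives $S_\theta$ and $f_\alpha$ by an integral identity, and
reaches general $C$ by density. Finally it quotes the theorem relating
characteristic multipliers to nonlinear stability.

Our starting point is to use the synchronized oscillation as a clock
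for each oscillator \emph{separately}. In these coordinates the terms
that had to be cancelled never arise, and the linear part is a scalar
function times the fixed matrix $C-cI$. Its exponential can be written
down for every $C$, which replaces the first four stages. The fifth is
replaced by a one-line inequality, so that no stability theorem is
quoted. Since $S_\theta$ and $f_\alpha$ are never used, (A) suffices,
whereas \cite{katriel} differentiates $S$ and $f$ in both variables.
The devices we combine are classical, and their sources are given
after Theorem~\ref{main}.

\section{The synchronized oscillation}

Existence is elementary \cite[Theorem 1]{katriel}. We repeat the
argument because it supplies our coordinates.

\begin{theorem}
\label{exist}
Under (A)--(C), the system (\ref{sys}) has a synchronized oscillation
$\thb(t)\one$, and every other one is a time-translate of it. The
function $\thb$ is a $C^1$ diffeomorphism of $\Real$, and both it and
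its inverse are Lipschitz.
\end{theorem}

Indeed, by (B), a solution with equal components is the same thing as a
solution of $\theta'=v(\theta)$. Separating variables, we see that
these are the translates of the inverse $\thb$ of the map
$\theta\mapsto\int_0^\theta ds/v(s)$. The remaining claims hold, with
$T=\int_0^{2\pi}ds/v(s)$, because $v$ is continuous, positive and
periodic.

The right-hand side of (\ref{sys}) is continuous and bounded, so
solutions exist for all time. We do not need them to be unique, as the
estimates below apply to every solution.

\section{Stability and instability}

We use the notions of \cite{katriel}, with the time shift written out.
The synchronized oscillation is \textbf{Liapunov stable} if for each
$\epsilon>0$ there is $\delta>0$ such that, for all $t_0\in\Real$ and
all solutions $\theta(t)\in\Real^n$,
$$|\theta(0)-\thb(t_0)\one|<\delta\quad\Longrightarrow\quad
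|\theta(t)-\thb(t+t_0)\one|<\epsilon\quad\text{for all }t\geq 0.$$
It is \textbf{stable} if in addition, for small enough $\delta$, each
such solution satisfies $|\theta(t)-\thb(t+\tau)\one|\to0$ as
$t\to\infty$ for some $\tau\in\Real$. It is \textbf{unstable} if it
fails to be Liapunov stable.

\subsection{A clock for each oscillator}

Substitute
$$\theta_i=\thb(\varphi_i),\qquad 1\leq i\leq n.$$
The synchronized oscillations become $\varphi=(t+t_0)\one$, and by
Theorem~\ref{exist} their stability may be tested in these coordinates.
Let
$$x=(\varphi_2-\varphi_1,\dots,\varphi_n-\varphi_1),\qquad L=C-cI,$$
so that $(L\varphi)_i=\sum_jc_{ij}(\varphi_j-\varphi_i)=O(|x|)$. The
symbols $O$ and $o$ refer to $x\to0$. They are uniform in $\varphi_1$,
by (A), periodicity, and the boundedness of the second argument of $S$
in (\ref{sys}).

Since $\thb'=v(\thb)$, expanding $f$ in its second variable gives
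$$\sum_jc_{ij}f(\theta_i,\theta_j)=cf(\theta_i,\theta_i)
+f_\beta(\theta_i,\theta_i)\,v(\theta_i)\,(L\varphi)_i+o(|x|).$$
Expanding $S$ in its second variable, we turn (\ref{sys}) into
$$v(\theta_i)\varphi_i'=v(\theta_i)
+b(\varphi_i)\,v(\theta_i)\,(L\varphi)_i+o(|x|),$$
where $b(s)$ is the value of
$S_y(\theta,cf(\theta,\theta))f_\beta(\theta,\theta)$ at
$\theta=\thb(s)$. The function $b$ is continuous and $T$-periodic, and
$\int_0^Tb(s)\,ds=\chi$ by (\ref{chi}). Dividing by $v(\theta_i)$ and
using $b(\varphi_i)=b(\varphi_1)+o(1)$, we obtain
\begin{equation}
\label{normal}
\varphi'=\one+b(\varphi_1)L\varphi+o(|x|).
\end{equation}

\subsection{Replacing $b$ by its mean}

In the coordinates $(\varphi_1,x)$ the map $L$ is block triangular,
because $L\one=0$. Its diagonal blocks are $0$ and a matrix $\Lambda$,
whose eigenvalues are therefore $\lambda_2-c,\dots,\lambda_n-c$. So
(\ref{normal}) gives
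\begin{equation}
\label{split}
\varphi_i'=1+O(|x|),\qquad x'=b(\varphi_1)\Lambda x+o(|x|).
\end{equation}
Now put
$$z=e^{-B(\varphi_1)\Lambda}x,\qquad
B(s)=\int_0^sb(r)\,dr-\frac{\chi}{T}\,s.$$
As $B$ is periodic, $|z|$ and $|x|$ are within a constant factor of
each other. By (\ref{split}),
$\frac{d}{dt}B(\varphi_1)=b(\varphi_1)-\chi/T+O(|x|)$. Since $\Lambda$
commutes with its exponential, the terms in $b(\varphi_1)$ cancel when
we differentiate $z$, leaving
\begin{equation}
\label{const}
z'=Mz+o(|z|),\qquad M=\frac{\chi}{T}\Lambda.
\end{equation}
The largest real part of an eigenvalue of the constant matrix $M$ is
$$\rho=\frac1T\max_{2\leq i\leq n}\chi(\re\lambda_i-c).$$

\subsection{One inequality for both cases}

Suppose $\rho\neq0$. Choose $\gamma$ strictly between $0$ and $\rho$ so
that $2\gamma$ is none of the finitely many eigenvalues of the linear
map $P\mapsto M^\top P+PM$ on real symmetric matrices. Then some real
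symmetric $P$ solves
\begin{equation}
\label{P}
M^\top P+PM-2\gamma P=I.
\end{equation}
Let $Q(z)=z^\top Pz$. By (\ref{const}) and (\ref{P}),
$$\frac{d}{dt}Q(z)=2\gamma Q(z)+|z|^2+o(|z|^2)\geq2\gamma Q(z)$$
whenever $|z|\leq\eta$, for a fixed small $\eta>0$. Hence
\begin{equation}
\label{key}
Q(z(t))\geq e^{2\gamma t}Q(z(0))\qquad
\text{as long as $|z|\leq\eta$ on $[0,t]$.}
\end{equation}
To find the sign of $Q$, consider $u(t)=e^{t(M-\gamma I)}u_0$ with
$u_0\neq0$. By (\ref{P}), $\frac{d}{dt}Q(u)=|u|^2$, so $Q(u(t))$ is
strictly increasing.

\medskip
\emph{The case $\rho<\gamma<0$.} Every $u(t)$ tends to $0$ as
$t\to+\infty$, so $Q$ is negative definite. Then (\ref{key}) gives
$$|z(t)|\leq Ke^{\gamma t}|z(0)|$$
with a constant $K\geq1$. If $K|z(0)|<\eta$, this bound prevents $|z|$
from reaching $\eta$, and so it holds for all $t\geq0$. By
(\ref{split}), $|\varphi_i'(t)-1|\leq K_1e^{\gamma t}|z(0)|$ for a
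constant $K_1$, whence
$$|\varphi_i(t)-t-\varphi_i(0)|\leq K_1|z(0)|/|\gamma|,\qquad t\geq0.$$
Since $|z(0)|$ is at most a constant times $|\varphi(0)-t_0\one|$ for
every $t_0$, Liapunov stability follows. The bound on $\varphi_i'-1$
also shows that each $\varphi_i(t)-t$ converges exponentially fast. The
$n$ limits have a common value $\tau$ because $x(t)\to0$.

\medskip
\emph{The case $0<\gamma<\rho$.} Take an eigenvector $w$ of $M$ whose
eigenvalue has real part $\rho$, scaled so that $u_0=\re w\neq0$. Then
$u(t)\to0$ as $t\to-\infty$, so $Q(u_0)>0$. Start a solution at
$\varphi_1=0$, $x=z=\epsilon u_0$, with $\epsilon>0$ arbitrarily small.
The right-hand side of (\ref{key}) tends to $+\infty$, while $Q$ is
bounded on $|z|\leq\eta$. So $|z|$ must reach $\eta$. At that moment
the distance from $\varphi$ to the line $\Real\one$ has a positive
lower bound independent of $\epsilon$, and Liapunov stability fails.

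\medskip
This completes the proof of the criterion:

\begin{theorem}
\label{main}
Assume (A)--(C), and define $\chi$ by (\ref{chi}).

\noindent (i) If $\chi(\re\lambda_i-c)<0$ for every $2\leq i\leq n$,
the synchronized oscillation of (\ref{sys}) is stable, and nearby
solutions approach a time-translate of it exponentially fast.

\noindent (ii) If $\chi(\re\lambda_i-c)>0$ for at least one
$2\leq i\leq n$, it is unstable.
\end{theorem}

We add some remarks on the proof and on earlier work.

\noindent (i) For $S$ and $f$ of class $C^1$, a reader who accepts the
multiplier theorem quoted in \cite{katriel} may stop at
(\ref{normal}). The variational equation along $\varphi=t\one$ is
$u'=b(t)Lu$, so its monodromy matrix is $e^{\chi L}$ and its
multipliers are $e^{\chi(\lambda_i-c)}$, whether or not $C$ is
diagonalizable. Thus the whole computation of \cite{katriel} reduces to
the two expansions that give (\ref{normal}). The rest of our proof
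serves to do without that theorem and without the extra derivatives.

\noindent (ii) Measuring phase by elapsed time along a cycle is
standard in the work of Winfree \cite{winfree} and Kuramoto
\cite{kuramoto}. Here the cycle is that of the coupled network. The
passage from $x$ to $z$ is a Liapunov--Floquet transformation, explicit
because the matrices $b(s)\Lambda$ commute with one another (the
Lappo-Danilevskii case). The quadratic form defined by (\ref{P}) is
Liapunov's device for stability and instability in the first
approximation \cite{liapunov}.

\noindent (iii) For general oscillators, Pecora and Carroll
\cite{pecora} reduce linear stability of synchrony to a condition on
each eigenvalue of the coupling matrix. Nishikawa and Motter
\cite{nishikawa} extend this to non-diagonalizable matrices by means of
the Jordan form. For mean-field phase models of class $C^2$, Oukil,
Thieullen and Kessi \cite{otk} and Oukil \cite{oukil} prove nonlinear
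stability under an integral condition of the same type as $\chi>0$.
They work in invariant regions whose width is a periodic function of a
common phase, an idea close to our factor $e^{-B(\varphi_1)\Lambda}$.
Their results allow slightly different oscillators, which ours do not,
but they do not cover general connection matrices.

\section{Additively coupled networks}

Taking $S(\theta,y)=h(\theta)+y$ in Theorem~\ref{main} recovers
\cite[Theorem 4]{katriel}, now for a merely continuous $h$:

\begin{theorem}
\label{additive}
Let $h$, $f$ and $f_\beta$ be continuous and $2\pi$-periodic in each
variable. Assume (B), and let $h(\theta)+cf(\theta,\theta)>0$ for all
$\theta$. Then both parts of Theorem~\ref{main} hold for
$$\theta_i'=h(\theta_i)+\sum_{j=1}^nc_{ij}f(\theta_i,\theta_j),
\qquad\text{with}\qquad
\chi=\int_0^{2\pi}
\frac{f_\beta(\theta,\theta)\,d\theta}{h(\theta)+cf(\theta,\theta)}.$$
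\end{theorem}

As an example, take a continuous $2\pi$-periodic $h>0$ and the chain
$$\theta_1'=h(\theta_1),\qquad
\theta_i'=h(\theta_i)+\kappa\sin(\theta_{i-1}-\theta_i),\quad
2\leq i\leq n.$$
Here $f(\alpha,\beta)=\kappa\sin(\beta-\alpha)$, and the nonzero
entries of $C$ are $c_{11}=c_{i,i-1}=1$. Thus $c=1$,
$\lambda_2=\dots=\lambda_n=0$ and $\chi=\kappa T$, so the synchronized
oscillation is stable for $\kappa>0$ and unstable for $\kappa<0$. The
matrix $C$ is not diagonalizable when $n\geq3$, and if $h$ is nowhere
differentiable the system has no Jacobian. The proof above applies
unchanged in both situations.

\begin{thebibliography}{9}

\bibitem{katriel} G. Katriel, \emph{Stability of synchronized
oscillations in networks of phase-oscillators}, arXiv:nlin/0308031
(2003).

\bibitem{kuramoto} Y. Kuramoto, `Chemical Oscillations, Waves, and
Turbulence', Springer-Verlag (Berlin), 1984.

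\bibitem{liapunov} A. Liapounoff, \emph{Probl\`eme g\'en\'eral de la
stabilit\'e du mouvement}, Ann. Fac. Sci. Toulouse (2) \textbf{9}
(1907), 203--474.

\bibitem{nishikawa} T. Nishikawa \& A.E. Motter, \emph{Synchronization
is optimal in non-diagonalizable networks}, Phys. Rev. E \textbf{73}
(2006), 065106; arXiv:cond-mat/0605619.

\bibitem{oukil} W. Oukil, \emph{Exponential stable manifold for the
synchronized state of the abstract mean field system},
arXiv:2408.16001 (2024).

\bibitem{otk} W. Oukil, Ph. Thieullen \& A. Kessi, \emph{Invariant cone
and synchronization state stability of the mean field models},
Dynamical Systems \textbf{34} (2019), 422--433; arXiv:1806.10916.

\bibitem{pecora} L.M. Pecora \& T.L. Carroll, \emph{Master stability
functions for synchronized coupled systems}, Phys. Rev. Lett.
\textbf{80} (1998), 2109--2112.

\bibitem{winfree} A.T. Winfree, `The Geometry of Biological Time',
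Springer-Verlag (New York), 1980.

\end{thebibliography}
\end{document}
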